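\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mm}{\mathfrak{m}}
\DeclareMathOperator{\ran}{ran}

\title{Nonlinear Krylov Methods at Singular Roots of Holomorphic Systems:\\ Local Linear Convergence and Optimal Worst-Case Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the worst-case number of function values and Jacobian-vector products needed to compute a multiple root of a large holomorphic system. The setting is local and in exact complex arithmetic. The multiplicity $\mu$ is known, and a low-dimensional deflation space is given such that the deflated Jacobian has Krylov convergence factor $\rho\in(0,1)$. We construct a nonlinear Krylov method with fixed storage and a fixed number of inner GMRES steps that converges linearly from a full ball around any isolated root, for any dimension of the null space. Its convergence factor per evaluation can be made arbitrarily close to $\rho^{1/\mu}$. We prove that no deterministic transpose-free method achieves a better factor uniformly in the number of unknowns, even for one-dimensional null spaces. The worst-case cost of accuracy $\varepsilon$ is therefore $(\mu+o(1))\log(1/\varepsilon)/\log(1/\rho)$. In contrast, on a quadratic problem with a double root and sufficiently many unknowns, plain Newton--GMRES needs at least a constant times $\log^2(1/\varepsilon)$ evaluations for every choice of inner iteration counts and damping.
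\end{abstract}

\section{Introduction}

We study the root finding problem
\begin{equation}
 f(x)=0,\qquad x\in\CC^n, \label{eq:root}
\end{equation}
where $n$ is large and $f$ is accessible only through values $f(x)$ and products $J_f(x)v$ with its Jacobian. Each of these operations counts as one \emph{evaluation}. Standard solvers for this setting are Jacobian-free Newton--Krylov methods \cite{KK}. Nonlinear Krylov methods, such as nlTGCR \cite{He} and the \textit{nlKrylov} family of Werner, Wan, and Mi\k{e}dlar \cite{WWM}, also carry a few vectors from one outer step to the next, and they spend a fixed number of evaluations on each step.

At a root $x^*$ with nonsingular Jacobian, a fixed relative accuracy in the inner solves gives linear convergence of Newton's method \cite{DES}. The local cost of \eqref{eq:root} is then governed by the cost of a linear system. If $J_f(x^*)$ is singular, the Newton equations become arbitrarily ill-conditioned, and a fixed number of inner steps no longer secures a fixed accuracy.

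For this case, \cite[Section 5.2]{WWM} gives a linear convergence theorem for \textit{nlKrylov} methods. It concerns double roots and initial guesses in a cone around the null space. It also requires the residual $t_j$ of every Newton equation to satisfy $\|t_j\|\le c\|f(x_j)\|^2$, and the authors point out that this hypothesis cannot be checked in practice for a given algorithm. Two questions remain. Can a method with fixed work per step be \emph{guaranteed} to converge linearly at a singular root? And how many evaluations does such a root require?

\paragraph{Contributions and Outline.}
We answer both questions locally, for holomorphic $f$ and in exact arithmetic. We assume that the multiplicity $\mu$ is known and that a deflation space is given for which the deflated Jacobian has Krylov convergence factor $\rho\in(0,1)$, in the sense of Assumption~\ref{ass}. The main result, Corollary~\ref{cor:law}, is that the optimal deterministic worst-case number of evaluations for accuracy $\varepsilon$, uniformly in $n$, is
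\begin{equation}
 (\mu+o(1))\,\frac{\log(1/\varepsilon)}{\log(1/\rho)},\qquad \varepsilon\to0. \label{eq:law}
\end{equation}
In the worst case, a root of multiplicity $\mu$ thus costs as much as $\mu$ deflated linear systems.

The upper bound (Theorem~\ref{thm:upper}) comes from a new method that advances $\mu$ points together and returns their mean. No hypothesis is placed on its iterates, on the dimension of the null space, or on the direction of the initial error. The estimate persists when a small perturbation splits the root into a cluster, and a slicing argument gives linear convergence near nonisolated roots. The lower bound (Theorem~\ref{thm:lower}) applies to every deterministic method, including those of \cite{WWM}. Theorem~\ref{thm:newton} shows that plain Newton--GMRES does not attain the order in \eqref{eq:law}.

Section~\ref{sec:background} collects known material. Section~\ref{sec:method} derives the method, and Section~\ref{sec:connection} relates it to earlier ones. Section~\ref{sec:convergence} contains the convergence analysis and Section~\ref{sec:lower} the lower bounds.

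\paragraph{Notation.}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $V^H$, $V^+$ for the adjoint and pseudoinverse. Inner products are linear in the first argument. The space of polynomials in $\xi\in\CC^d$ of total degree less than $2\mu$ is $\PP$. It has dimension $k=\binom{2\mu-1+d}{d}$, and $v(\xi)\in\CC^k$ lists its monomials. A vector polynomial $P\in\PP^n$ is identified with its coefficient matrix, so that $P(\xi)=Pv(\xi)$, and we put $|P|=\|P\|_F$. The Taylor polynomial of $\varphi$ at $0$ of degree less than $2\mu$ is $T\varphi$.

\section{Background}\label{sec:background}

\subsection{Krylov subspace methods for linear equations}
Fix a compact set $\Omega\subset\CC\setminus\{0\}$ and let
\[
 E_m=\min\Big\{\max_{z\in\Omega}|p(z)| : \deg p\le m,\ p(0)=1\Big\},\qquad \rho=\lim_{m\to\infty}E_m^{1/m}.
\]
Since $E_{l+m}\le E_lE_m$, the limit exists and $E_m\ge\rho^m$. Throughout we assume $0<\rho<1$. This number is the asymptotic convergence factor of Krylov methods on $\Omega$ \cite{DTT}. For example, $\Omega=[1,\kappa]$ gives $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.

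For a linear operator $\mathcal A$ on matrices, $m$ steps of global GMRES \cite{JMS} minimize an inner-product norm of $R-\mathcal A(X)$ over $X\in\operatorname{span}\{R,\mathcal A(R),\dots,\mathcal A^{m-1}(R)\}$. The same scalar polynomial is thus applied to all columns. All GMRES solves below start from zero.

\subsection{Newton-type methods at singular roots}
Newton's method converges linearly to a double root from a cone around the null space \cite{Red,DKK}. At more degenerate roots its behavior can be erratic \cite{GO}. Acceleration is studied in \cite{KS,DP}, and inexact solves with controlled tolerances in \cite{KX}. Extended systems and algebraic deflation restore regularity by adding unknowns and derivatives of $f$ \cite{WW,LVZ,LZ,HMS}. Clusters of roots with one singular direction are treated in \cite{GLSY}. In optimization, gradient descent with adaptive steps needs $O(\log^2(1/\varepsilon))$ evaluations at minimizers with fourth-order growth \cite{DDJ}.

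\subsection{Multiplicity}
Let $\mathcal O_\zeta$ be the ring of holomorphic germs at $\zeta\in\CC^d$ and $\mm_\zeta$ its maximal ideal. For a holomorphic map $g$ into $\CC^d$, let $(g)$ be the ideal generated by its components. The \emph{multiplicity} of an isolated zero $\zeta$ is $\dim\mathcal O_\zeta/(g)$. We use the following standard facts; see \cite[\S5]{AGV}.
\begin{itemize}
\item[(M1)] At a zero of multiplicity $\mu$, we have $\mm_\zeta^\mu\subset(g)$.
\item[(M2)] (Rouch\'e.) Suppose $g,\widetilde g$ are holomorphic near a closed ball or polydisc and $\|\widetilde g-g\|<\|g\|$ on its boundary. Then they have the same finite number of zeros inside, counted with multiplicity.
\item[(M3)] For finitely many isolated zeros $\zeta$, the polynomials map onto $\bigoplus_\zeta\mathcal O_\zeta/(g)$. The trace of multiplication by $\varphi$ on this algebra is the sum of the values $\varphi(\zeta)$, counted with multiplicity.
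\end{itemize}

\section{From one iterate to a cluster of iterates}\label{sec:method}

\subsection{The reduced equation}
Let $Z\in\CC^{n\times d}$, $1\le d<n$, have orthonormal columns spanning the deflation space, and put $\Pi=I-ZZ^H$. Given an initial guess $x_0$, write $x=x_0+Z\xi+w$ with $w\in\ran\Pi$. If $\Pi J_f$ is invertible on $\ran\Pi$, the equation
\begin{equation}
 \Pi f(x_0+Z\xi+w)=0 \label{eq:projected}
\end{equation}
locally determines a function $w(\xi)$. Define
\begin{equation}
 g(\xi)=Z^Hf(x_0+Z\xi+w(\xi)),\qquad \Phi(\xi)=Zg(\xi)+w(\xi). \label{eq:Phi}
\end{equation}
The roots of $f$ correspond to the zeros of $g$. The multiplicities agree, because eliminating $w$ preserves the local algebra. Each value of $\Phi$ requires the solution of a large nonsingular system, so we want to use as few values as possible.

The zeros of $\xi^2+a\xi+b$ are not Lipschitz functions of $(a,b)$, but their mean $-a/2$ is. This suggests maintaining a polynomial model $P_j\approx\Phi$, correcting it only at the $\mu$ small zeros of $Z^HP_j$, and returning the mean of the corresponding points.

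\subsection{The cluster iteration}
Algorithm~\ref{alg} carries out this idea. Its only memory, apart from $x_0$ and $Z$, is the $n\times k$ matrix $P_j$.

\begin{algorithm}[ht]
\caption{Cluster Krylov iteration for $f(x)=0$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $x_0$, $Z$, $\mu$, $m$, and $P_0\in\PP^n$ from Section~\ref{sec:start}
\ENSURE approximations $\bar x_j$ of the root
\FOR{$j=0,1,2,\dots$}
\STATE Let $\xi_1,\dots,\xi_\mu$ be the $\mu$ zeros of $Z^HP_j$ nearest to $0$, and set $V_j=[v(\xi_1),\dots,v(\xi_\mu)]$
\STATE $x_{j,i}=x_0+Z\xi_i+\Pi P_j(\xi_i)$,\quad $\bar x_j=\frac1\mu\sum_i x_{j,i}$
\STATE $f_i=f(x_{j,i})$, and write $J_i=J_f(x_{j,i})$
\STATE Compute $[u_1,\dots,u_\mu]$ by $m$ steps of global GMRES for the equations $\Pi J_iu_i=-\Pi f_i$, using the norm $\|XV_j^+\|_F$ on blocks $X\in\CC^{n\times\mu}$ \label{line:gmres}
\STATE $y_i=u_i+ZZ^H(f_i+J_iu_i)$,\quad $D_j=[y_1,\dots,y_\mu]V_j^+$
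\STATE $P_{j+1}=P_j+D_j+Z\tau_j$, where the constant $\tau_j\in\CC^d$, $\|\tau_j\|\le|D_j|^2$, makes the next $\mu$ zeros simple
\ENDFOR
\end{algorithmic}
\end{algorithm}

We take $\tau_j=0$ whenever possible, which includes the case $D_j=0$. Otherwise almost every admissible $\tau_j$ works, by Sard's theorem, and any fixed selection rule may be used.

The nodes $\xi_i$ coalesce as the iteration converges to a multiple root, so $\|V_j^+\|$ becomes unbounded. Errors from separate inner solves at the nodes could be amplified by this factor. Line~\ref{line:gmres} avoids the amplification by applying one polynomial at all nodes and minimizing the \emph{interpolant} of the residuals.

The vectors $Z^HJ_iu_i$ are combinations of quantities already computed in line~\ref{line:gmres}. One outer step therefore costs at most $\mu(m+1)$ evaluations, and the method stores $O(k+d+\mu m)$ vectors. The polynomial system in $d$ unknowns involves no evaluation of $f$ and is assumed to be solved exactly.

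\subsection{The initial model}\label{sec:start}
Choose $h\in(0,1)$ and put $\nu=\lceil(2\mu+1)\log_2(1/h)\rceil$. Consider the $(2\mu)^d$ points $\xi$ whose coordinates are $h$ times $2\mu$-th roots of unity. At each of them, apply $\nu$ Newton steps to \eqref{eq:projected}, starting from $w=0$ and using $m$ GMRES steps per Newton step. With the resulting $w$, put $y(\xi)=w+ZZ^Hf(x_0+Z\xi+w)$. The coefficients of $P_0$ are
\begin{equation}
 (2\mu)^{-d}\sum_\xi y(\xi)\,\xi^{-\alpha},\qquad |\alpha|<2\mu. \label{eq:start}
\end{equation}
If necessary, add a constant $Z\tau$ with $\|\tau\|\le h$ to make the first nodes simple. The cost is at most $N_0=(2\mu)^d(\nu(m+1)+1)$ evaluations, independently of $n$ and of the final accuracy.

\section{Connection to existing nonlinear methods}\label{sec:connection}

\subsection{Projection and quasi-Newton methods}
Equations \eqref{eq:projected}--\eqref{eq:Phi} are a Lyapunov--Schmidt reduction. Iterating on the large component while treating a small one separately is the principle of the recursive projection method \cite{SK}. The correction $D_j$ is a least-change update of multisecant type \cite{FS}, applied to a polynomial model. Models of higher order have been combined with Krylov solvers in tensor methods \cite{Bad}.

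As in \cite{WWM}, we keep a fixed number of outer vectors, use a fixed inner length, and treat blocks by a global Krylov method. The outer iteration is not GCR, however, and our convergence theorem makes no claim about nlGMRESR, nlGCRO, or nlLGMRES.

\subsection{Simultaneous iteration and extended systems}
Correcting a polynomial at approximations of all its zeros is the idea behind the Weierstrass method \cite{Ker}, which has a multivariate version \cite{Rua}. As our nodes coalesce, their data tend to the derivative data used in extended systems \cite{WW,LZ,HMS}. For one-dimensional null spaces such systems can be written with $\mu$ vectors of unknowns, which already suggests an upper bound of the form \eqref{eq:law}. We are not aware of an earlier dimension-independent bound with this constant for arbitrary isolated roots, or of a matching lower bound.

\section{Convergence analysis}\label{sec:convergence}

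\subsection{Problems with an isolated root}
We formulate the hypotheses for a reference map $f_*$, so that nearby maps $f$ are covered too. The main case is $f=f_*$.

\begin{assumption}\label{ass}
For some $L\ge1$, the map $f_*$ is holomorphic on $\BB=\{x:\|x-x^*\|<1/L\}$ and has a root of multiplicity $\mu$ at $x^*$. Moreover,
\begin{equation}
 L^{-1}\|x-x^*\|^\mu\le\|f_*(x)\|\le L,\qquad x\in\BB, \label{eq:growth}
\end{equation}
and the deflated Jacobian $B_*=\Pi J_{f_*}(x^*)|_{\ran\Pi}$ satisfies
\begin{equation}
 \|p(B_*)\|\le L\max_{z\in\Omega}|p(z)|\quad\text{for all polynomials } p. \label{eq:spectral}
\end{equation}
\end{assumption}

\begin{remark}
By (M1), every isolated root of multiplicity $\mu$ satisfies \eqref{eq:growth} for some $L$. If $\Omega$ is convex and contains the numerical range of $B_*$, then \eqref{eq:spectral} holds with constant $1+\sqrt2$ \cite{CP}. By Cauchy's formula, it also holds for some $L$ if the nonzero eigenvalues of $J_{f_*}(x^*)$ lie in the interior of $\Omega$ and $\ran Z$ is sufficiently close to the generalized null space. A fixed approximation of that space is therefore enough. We regard $Z$ as part of the input.
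\end{remark}

\begin{theorem}\label{thm:upper}
Fix $\mu,d,L,\Omega$, and $\theta\in(\rho,1)$. There are $m_0$ and $C$, and for each $m\ge m_0$ there is $\delta>0$, all independent of $n$, with the following property.

Let Assumption~\ref{ass} hold, let $f$ be holomorphic with $\|f-f_*\|\le\delta$ on $\BB$, and let $\|x_0-x^*\|\le\delta$ and $0<h\le\delta$. Then $f$ has exactly $\mu$ roots $x_1^*,\dots,x_\mu^*$ in $\BB$, counted with multiplicity. Algorithm~\ref{alg} is well defined, and
\begin{align}
 \Big\|\bar x_j-\frac1\mu\sum_lx_l^*\Big\|+\max_i\|f(x_{j,i})\|&\le C\theta^{(m+1)j}, \label{eq:mean}\\
 \max_l\min_i\|x_{j,i}-x_l^*\|&\le C\theta^{(m+1)j/\mu}. \label{eq:each}
\end{align}
In particular, if $f=f_*$, then $\bar x_j$ is available after $N=N_0+\mu(m+1)j$ evaluations and
\[
 \|\bar x_j-x^*\|\le C\theta^{(N-N_0)/\mu}.
\]
\end{theorem}

The proof needs interpolation estimates that remain valid when nodes collide. We obtain them by regarding the interpolation operator as a function of the \emph{equations} of the nodes. The following lemma is a quantitative form of division with parameters; compare \cite[\S5]{AGV}. Let $\DD\subset\CC^d$ be the open polydisc of radius $r_0$ about $0$, and let $\|\cdot\|_\infty$ be the supremum norm on $\DD$.

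\begin{lemma}\label{lem:interp}
Let $\Gamma\subset\PP^d$ be a compact set of maps, each with an isolated zero of multiplicity $\mu$ at $0$. There are $\eta_0>0$ and $C$, depending only on $\Gamma$ and $r_0$, such that the following hold whenever $\gamma\in\Gamma$, $q,q'\in\PP^d$, and $|q-\gamma|,|q'-\gamma|\le\eta\le\eta_0$.
\begin{itemize}
\item[(a)] In some ball about $0$ of radius at most $r_0/2$, the map $q$ has exactly $\mu$ zeros, counted with multiplicity. Denote this multiset by $\Xi(q)$.
\item[(b)] Every bounded holomorphic $\varphi:\DD\to\CC^n$ is congruent to an element of $\PP^n$, componentwise modulo $(q)$ at all points of $\Xi(q)$. The element $I_q\varphi$ of least norm depends linearly on $\varphi$, and
\[
 |I_q\varphi|\le C\|\varphi\|_\infty,\qquad
 |I_q\varphi-I_{q'}\varphi|+\Big\|\sum_{\Xi(q)}\varphi-\sum_{\Xi(q')}\varphi\Big\|\le C|q-q'|\,\|\varphi\|_\infty.
\]
\item[(c)] If $T\varphi=0$, then $I_\gamma\varphi=0$ and $|I_q\varphi-I_{q'}\varphi|\le C\eta\,|q-q'|\,\|\varphi\|_\infty$.
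\end{itemize}
\end{lemma}

\begin{proof}
By compactness, it suffices to treat $\gamma,q,q'$ in a small neighborhood of one $\gamma_0\in\Gamma$. By (M1), there are monomials $\psi_1,\dots,\psi_\mu$ of degree less than $\mu$ that form a basis of $\mathcal O_0/(\gamma_0)$. Each monomial of degree at most $\mu$ can be written as $\gamma_0\cdot a+\psi\cdot b$, with a vector $a$ of germs and $b\in\CC^\mu$. For degree exactly $\mu$ we have $b=0$.

Let $\mathcal W$ be the Banach algebra of power series with norm $\|\varphi\|_r=\sum_\alpha|\varphi_\alpha|r^{|\alpha|}$. Choose $r\le r_0/2$ so small that the finitely many germs above belong to $\mathcal W$ and $\gamma_0$ has no other zero in the closed polydisc of radius $r$. Assertion (a) follows from (M2) on the ball of radius $r$.

Factoring a monomial of degree $\mu$ out of each higher monomial gives bounded linear maps $Q:\mathcal W\to\mathcal W^d$ and $b:\mathcal W\to\CC^\mu$ with $\varphi=\gamma_0\cdot Q\varphi+\psi\cdot b\varphi$. For $q$ near $\gamma_0$, the operator $S_q=I+(q-\gamma_0)\cdot Q$ is invertible by a Neumann series. Hence
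\[
 \varphi=q\cdot QS_q^{-1}\varphi+\psi\cdot b_q\varphi,\qquad b_q=bS_q^{-1},
\]
and $b_q$ is bounded and Lipschitz in $q$.

By (M3), the $\psi_l$ span the algebra $\bigoplus_\zeta\mathcal O_\zeta/(q)$, where $\zeta$ runs over the distinct points of $\Xi(q)$. This algebra has dimension $\mu$, so they are a basis and $b_q\varphi$ is the coordinate vector of $\varphi$. In particular, $b_q|_\PP$ is onto, and
\[
 I_q=(b_q|_\PP)^+b_q,\qquad \sum_{\Xi(q)}\varphi=\sum_{l=1}^\mu\big(b_q(\varphi\psi_l)\big)_l .
\]
Both expressions define operators on $\mathcal W$ that are bounded and Lipschitz in $q$ near $\gamma_0$. For vector-valued $\varphi$, apply these bounds to each monomial and use Cauchy's estimate $\sum_\alpha\|\varphi_\alpha\|r^{|\alpha|}\le2^d\|\varphi\|_\infty$. This proves (b), with constants independent of $n$.

For (c), note that $\Xi(\gamma)$ is the origin, taken $\mu$ times. If $|\alpha|=\mu$, then $I_\gamma\xi^\alpha=0$ by (M1), so $|I_q\xi^\alpha|\le C\eta$. Every monomial of $\varphi$ has the form $\xi^{\alpha+\beta+\kappa}$ with $|\alpha|=|\beta|=\mu$, and
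\[
 I_q\xi^{\alpha+\beta+\kappa}=I_q\big((I_q\xi^\alpha)(I_q\xi^\beta)\xi^\kappa\big).
\]
This expression vanishes for $q=\gamma$ and changes by at most $C\eta|q-q'|r^{|\kappa|}$ when $q$ is replaced by $q'$. Summing over the monomials gives (c).
\end{proof}

If the zeros $\xi_i$ are simple, congruence means equality of values. The Vandermonde matrix $V=[v(\xi_1),\dots,v(\xi_\mu)]$ then has full column rank, and
\begin{equation}
 I_q\varphi=[\varphi(\xi_1),\dots,\varphi(\xi_\mu)]V^+. \label{eq:vandermonde}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Constants denoted by $C$ depend only on $\mu,d,L,\Omega,\theta$. In particular, they do not depend on $m$, $n$, $h$, or $\delta$. Translate so that $x_0=0$, and replace $f_*$ by its translate with root $0$. For small $\delta$, Cauchy's estimates show that on the ball of radius $1/(4L)$ both maps have first and second derivatives bounded by $C$. There they differ by at most $C\delta$, as do their Jacobians.

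\emph{Step 1: Reduction.}
Fix $\rho_1\in(\rho,\theta)$. By \eqref{eq:spectral}, there are $l$ and a polynomial $p$ of degree at most $l$, depending only on $L,\Omega,\rho_1$, such that $p(0)=1$ and $\|p(B_*)\|\le\rho_1^l/2$. Since $1-p(z)$ is divisible by $z$, it follows that $\|B_*^{-1}\|\le C$.

Put $B(x)=\Pi J_f(x)|_{\ran\Pi}$ and $p_m=p^{\lfloor m/l\rfloor}$. For a sufficiently small constant $r_1$, all $\|x\|\le r_1$, and small $\delta$, we have $\|p(B(x))\|\le\rho_1^l$ and $\|I-B_*^{-1}B(x)\|\le1/2$. Therefore
\begin{equation}
 \|B(x)^{-1}\|\le C,\qquad \|p_m(B(x))\|\le C\rho_1^m,\qquad \|x\|\le r_1. \label{eq:poly}
\end{equation}
If the constant $r_0$ is small enough, then for each $\xi\in\DD$ the map $w\mapsto w-B_*^{-1}\Pi f(Z\xi+w)$ is a contraction of the ball $\|w\|\le r_1/4$ in $\ran\Pi$. Its fixed point $w(\xi)$ is holomorphic, and
\[
 \|w(\xi)\|\le C(\|\xi\|+\delta),\qquad \|Z\xi+w(\xi)\|\le r_1/2.
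\]
Define $g,\Phi$ by \eqref{eq:Phi}, and define $g_*,\Phi_*$ in the same way from $f_*$. Then
\begin{equation}
 \|\Phi_*\|_\infty\le C,\qquad\|\Phi-\Phi_*\|_\infty\le C\delta,\qquad L^{-1}\|\xi\|^\mu\le\|g_*(\xi)\|\le L. \label{eq:reduced}
\end{equation}
By (M2), $g$ has exactly $\mu$ zeros in $\|\xi\|<r_0/2$ for small $\delta$. By \eqref{eq:growth}, all roots of $f$ in $\BB$ lie within $C\delta^{1/\mu}$ of $0$. They therefore correspond exactly to these zeros.

Consider all holomorphic maps on $\DD$ that satisfy the last two inequalities in \eqref{eq:reduced} and have multiplicity $\mu$ at $0$. This family is compact by Montel's theorem and (M2). Let $\Gamma$ be its image under $T$. For each member $g_*$, the components of $g_*-Tg_*$ lie in $\mm_0^{2\mu}\subset\mm_0\,(g_*)$. Nakayama's lemma gives $(Tg_*)=(g_*)$ in $\mathcal O_0$. Thus Lemma~\ref{lem:interp} applies with $\gamma=Tg_*$ and uniform constants.

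\emph{Step 2: The initial model.}
By \eqref{eq:poly} and Taylor's formula, a Newton step for \eqref{eq:projected} with $m$ GMRES steps turns an error of small norm $e$ into one of norm at most $C(\rho_1^m+e)e$. At the points of Section~\ref{sec:start} the initial error is at most $C\delta$. For large $m$ and small $\delta$, every step at least halves it, so $\|y(\xi)-\Phi(\xi)\|\le Ch^{2\mu+1}$.

With exact data, \eqref{eq:start} would equal $\sum_{\kappa\ge0}\Phi_{\alpha+2\mu\kappa}h^{2\mu|\kappa|}$, where the $\Phi_\alpha$ are Taylor coefficients. This differs from $\Phi_\alpha$ by at most $Ch^{2\mu}$. Since $h\le\delta$, we obtain
\begin{equation}
 |P_0-T\Phi_*|\le C\delta. \label{eq:P0}
\end{equation}

\emph{Step 3: One outer step.}
Let $\delta\le\eta\le\eta_1$, where $\eta_1\le\eta_0$ is a small constant, and suppose that
\begin{equation}
 |P_j-T\Phi_*|\le\eta. \label{eq:hyp}
\end{equation}
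Put $g_j=Z^HP_j$, $I_j=I_{g_j}$, and
\[
 e_j=I_j(\Phi-P_j).
\]
Thus $e_j$ interpolates the model error at the current nodes. In the decomposition
\begin{equation}
 \Phi-P_j=(\Phi_*-T\Phi_*)+\big[(\Phi-\Phi_*)+(T\Phi_*-P_j)\big], \label{eq:split}
\end{equation}
Lemma~\ref{lem:interp}(c) applies to the first term, and the second has norm at most $C\eta$. Hence $|e_j|\le C\eta$.

Define the following holomorphic functions on all of $\DD$:
\[
 x(\xi)=Z\xi+w(\xi)-\Pi e_j(\xi),\quad F(\xi)=f(x(\xi)),\quad J(\xi)=J_f(x(\xi)),\quad \widehat B(\xi)=B(x(\xi)).
\]
We have $\|x(\xi)\|\le r_1$ if $\eta_1$ is small. At the nodes, $x(\xi_i)=x_{j,i}$ and $g(\xi_i)=Z^He_j(\xi_i)$. Since $f(Z\xi+w(\xi))=Zg(\xi)$, Taylor's formula yields
\begin{equation}
 F+J\Pi e_j=Zg+R,\qquad\|R\|_\infty\le C|e_j|^2. \label{eq:taylor}
\end{equation}
In particular,
\begin{equation}
 \|\Pi F\|_\infty\le C|e_j|,\qquad \max_i\|f(x_{j,i})\|\le C|e_j|. \label{eq:res}
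\end{equation}

Let $t\in\PP^n$ be the least-norm interpolant of the linear residuals $\Pi(f_i+J_iu_i)$. By \eqref{eq:vandermonde}, line~\ref{line:gmres} minimizes exactly $|t|$. Comparison with the residual polynomial $p_m$ gives
\[
 |t|\le\big|I_j\big(p_m(\widehat B)\Pi F\big)\big|\le C\rho_1^m|e_j|.
\]
Put $z=\widehat B^{-1}(t-\Pi R)$. This function is holomorphic, and $\|z\|_\infty\le C(\rho_1^m+\eta)|e_j|$. By \eqref{eq:taylor},
\[
 u_i=(\Pi e_j+z)(\xi_i),\qquad y_i=\big(e_j+z+ZZ^H(R+Jz)\big)(\xi_i).
\]
Apply \eqref{eq:vandermonde}, and use $I_je_j=e_j$ and $\|\tau_j\|\le|D_j|^2$. The result is
\begin{equation}
 P_{j+1}=P_j+e_j+\epsilon_j,\qquad|\epsilon_j|\le C_1(\rho_1^m+\eta)|e_j|. \label{eq:update}
\end{equation}

Suppose that $P_{j+1}$ also satisfies \eqref{eq:hyp}. Since $I_j(\Phi-P_j-e_j)=0$,
\[
 e_{j+1}=(I_{j+1}-I_j)(\Phi-P_j-e_j)-I_{j+1}\epsilon_j.
\]
By \eqref{eq:split} and Lemma~\ref{lem:interp}(b),(c), the first term has norm at most $C\eta|g_{j+1}-g_j|\le C\eta|e_j|$. After enlarging $C_1$, we get
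\begin{equation}
 |e_{j+1}|\le C_1(\rho_1^m+\eta)|e_j|. \label{eq:contract}
\end{equation}

\emph{Step 4: Induction.}
Choose $m_0$ so large that Step 2 applies and $2C_1\rho_1^m\le\theta^{m+1}\le1/2$ for $m\ge m_0$. Set $\eta=\min\{\eta_1,\rho_1^m\}$. Equations \eqref{eq:P0} and \eqref{eq:split} give $|e_0|\le C\delta$.

Assume that \eqref{eq:hyp} and $|e_i|\le\theta^{(m+1)i}|e_0|$ hold for all indices $i\le j$. Then \eqref{eq:update} gives $|P_{i+1}-P_i|\le2|e_i|$, so
\[
 |P_{j+1}-T\Phi_*|\le|P_0-T\Phi_*|+4|e_0|\le C\delta\le\eta
\]
once $\delta$ is small enough. Now \eqref{eq:contract} closes the induction. The algorithm is well defined by Lemma~\ref{lem:interp}, and $P_j$ converges to some $P_\infty$ with
\begin{equation}
 |P_j-P_\infty|+|e_j|\le C\theta^{(m+1)j}. \label{eq:limit}
\end{equation}

\emph{Step 5: Identification of the limit.}
Let $g_\infty=Z^HP_\infty$. By continuity, $I_{g_\infty}(\Phi-P_\infty)=0$, so $(g)\subset(g_\infty)$ at every point of $\Xi(g_\infty)$. Each such point is therefore a zero of $g$ of at least the same multiplicity. Both total multiplicities equal $\mu$. Hence $\Xi(g_\infty)$ is the multiset of zeros of $g$ found in Step 1.

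We have $\|x_{j,i}-Z\xi_i-w(\xi_i)\|\le C|e_j|$. Apply the estimate for sums in Lemma~\ref{lem:interp}(b) to $\varphi(\xi)=Z\xi+w(\xi)$. Together with \eqref{eq:res} and \eqref{eq:limit}, this proves \eqref{eq:mean}.

Finally, let $\zeta\in\Xi(g_\infty)$. Choose unit vectors $a_i$ with $\langle\zeta-\xi_i,a_i\rangle=\|\zeta-\xi_i\|$, and put $\varphi(\xi)=\prod_i\langle\xi-\xi_i,a_i\rangle$. Then $I_j\varphi=0$, and
\[
 \prod_i\|\zeta-\xi_i\|=|(I_{g_\infty}\varphi)(\zeta)|\le C|g_\infty-g_j|.
\]
This and \eqref{eq:limit} imply \eqref{eq:each}.
\end{proof}

\subsection{Problems with nonisolated roots}
Invariances lead to nonisolated roots, as in the eigenvector problem in the supplement of \cite{WWM}. Because Theorem~\ref{thm:upper} allows perturbations, it can be combined with the standard device of slicing.

\begin{corollary}
Let $f$ be holomorphic near a root $x^*$, and let its deflated Jacobian there satisfy \eqref{eq:spectral}. Suppose its zero set has dimension $e\ge1$ at $x^*$. For generic $S\in\CC^{e\times d}$ and $R\in\CC^{(d-e)\times d}$, put
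\[
 \widetilde f(x)=\Pi f(x)+Z\begin{bmatrix}RZ^Hf(x)\\ SZ^H(x-x_0)\end{bmatrix}.
\]
When $x_0=x^*$, this map has an isolated root at $x^*$, whose multiplicity we call $\mu$. For sufficiently large $m$, and then sufficiently small $h$ and $\|x_0-x^*\|$, apply Algorithm~\ref{alg} to $\widetilde f$. Then $\min_i\|x_{j,i}-x^\circ\|$ tends to zero R-linearly for some root $x^\circ$ of $f$.
\end{corollary}

\begin{proof}
The zero set of the reduced map $g$ has dimension $e\le d$. By local parametrization of analytic sets \cite[\S3]{Chi}, for generic $S$ the translate of $\ker S$ through the point corresponding to $x^*$ meets this set locally only in that point. Moreover, $S$ maps each neighborhood of the point in the zero set onto a neighborhood of its image.

On the slice, which has dimension $d-e$, the zero of $g$ is isolated. Each of $d-e$ generic linear combinations of its components lowers the dimension by one, so the zero of $Rg$ on the slice is isolated too. Thus $\widetilde f$ with $x_0=x^*$ satisfies Assumption~\ref{ass} for some $L$.

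A change of $x_0$ adds a small constant to $\widetilde f$. By the mapping property of $S$, there is a root $x^\circ$ of $f$ near $x^*$ with $SZ^H(x^\circ-x_0)=0$. It is one of the roots of $\widetilde f$, and \eqref{eq:each} applies.
\end{proof}

\section{Lower bounds on the number of evaluations}\label{sec:lower}

\subsection{Arbitrary transpose-free methods}
By a \emph{method} we now mean any deterministic procedure of the following kind. It is given $\mu,L,\Omega,Z,x_0$ and an open set containing $\BB$ on which $f$ is holomorphic. It adaptively requests $N$ values $f(x)$ or products $J_f(x)v$, at arbitrary points of this set and in arbitrary directions, and then returns a point $\widehat x$. Storage and all other computations are free.

\begin{theorem}\label{thm:lower}
Let $\mu\ge2$, $d\ge1$, and $0<\delta\le1$. There are $L_0=L_0(\mu,\Omega)$ and $c=c(\mu,\Omega,\delta)>0$ with the following property. Let $L\ge L_0$, $N\ge1$, and $n\ge d+2N+\mu(N+\mu+1)$. For every method using $N$ evaluations, there are $f,Z,x_0$ such that $f$ satisfies Assumption~\ref{ass}, the null space of $J_f(x^*)$ is one-dimensional, $\|x_0-x^*\|\le\delta$, and
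\[
 \|\widehat x-x^*\|\ge\frac{c}{N}\,\rho^{N/\mu}.
\]
\end{theorem}

\begin{remark}
A general perturbation of size $\epsilon$ can move a $\mu$-fold root by $\epsilon^{1/\mu}$, but it splits the root in doing so. Perturbations that preserve the multiplicity have a much smaller effect \cite{Kah}. Since the multiplicity is prescribed here, the theorem does not follow from this familiar sensitivity. The exponent arises because the evaluations have to be shared among $\mu$ linear systems.
\end{remark}

The first lemma bounds the joint progress on these systems, even when a method mixes their Krylov spaces. Put $M=N+\mu$. The set $\Omega$ is infinite because $\rho>0$. Choose $z_0,\dots,z_M\in\Omega$ to maximize the modulus of their Vandermonde determinant. The associated Lagrange polynomials are bounded by $1$ on $\Omega$, so
\begin{equation}
 \max_l|p(z_l)|\ge\frac{\rho^M}{M+1}\qquad\text{if }\deg p\le M,\ p(0)=1. \label{eq:fekete}
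\end{equation}
Let $\cH$ be the space of $\CC^\mu$-valued functions on these nodes, with the mean-square norm. Let $\mathbf e_0,\dots,\mathbf e_{\mu-1}$ be the standard basis of $\CC^\mu$, viewed as constant functions.

\begin{lemma}\label{lem:det}
Let $\cS$ be a space of $\CC^\mu$-valued polynomials with $\dim\cS\le M$ that is invariant under $\mathsf B:q\mapsto(q-q(0))/z$. Let $a_i$ be the component of $\mathbf e_i/z$ orthogonal to $\cS$ in $\cH$. The Gram matrix $G$ of $a_0,\dots,a_{\mu-1}$ satisfies
\[
 (\det G)^{1/(2\mu)}\ge\frac{\rho^{M/\mu}}{(M+1)\max_\Omega|z|}.
\]
\end{lemma}

\begin{proof}
Write $a_i=\mathbf e_i/z-q_i$ with $q_i\in\cS$, and let $R(z)=I-z[q_0(z),\dots,q_{\mu-1}(z)]$. Define $\mathsf Q:\CC^\mu\to\cS$ by $\mathsf Q\mathbf e_i=q_i$, and $\mathsf E:\cS\to\CC^\mu$ by $\mathsf Eq=q(0)$. The operator $\mathsf B$ is nilpotent on $\cS$, and $q(z)=\mathsf E(I-z\mathsf B)^{-1}q$. Consequently,
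\[
 \det R(z)=\det\big(I-z\mathsf E(I-z\mathsf B)^{-1}\mathsf Q\big)=\det{}_{\cS}\big(I-z\mathsf B-z\mathsf Q\mathsf E\big).
\]
This polynomial has degree at most $M$ and equals $1$ at $0$. Also,
\[
 G=\frac1{M+1}\sum_{l=0}^M|z_l|^{-2}R(z_l)^HR(z_l).
\]
The determinant of $G$ is at least that of each summand. Apply \eqref{eq:fekete} to $\det R$ and use $1/2+1/\mu\le1$.
\end{proof}

The second lemma converts a determinant bound into a displacement of the root that preserves its multiplicity.

\begin{lemma}\label{lem:move}
There is $c_\mu\in(0,1]$ with the following property. For $0\le i<\mu$, let
\[
 \pi_i(s)=\lambda_is^i+\sum_{i<l<\mu}\pi_{il}s^l,\qquad 0<\lambda_i\le1,\quad|\pi_{il}|\le1,
\]
and put $s_*=c_\mu(\lambda_0\cdots\lambda_{\mu-1})^{1/\mu}$. Then there are polynomials $u,h_0,\dots,h_{\mu-1}$ such that
\begin{equation}
 (s-s_*)^\mu=u(s)s^\mu+\sum_ih_i(s)\pi_i(s), \label{eq:move}
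\end{equation}
with $|u(s)-1|\le1/2$ and $\sum_i|h_i(s)|\le1/2$ for $|s|\le2$.
\end{lemma}

\begin{proof}
Every polynomial $p$ has a representation $p\equiv\sum_ih_i\pi_i \pmod{s^\mu}$ with $\deg h_i<\mu$. Let $[p]$ be the least possible sum of the moduli of all coefficients of the $h_i$. This defines a seminorm.

Put $\Lambda_i=\max_{l\le i}\lambda_l$. If the maximum is attained at $l$, then $[s^{i-l}\pi_l]\le1$, which gives
\[
 \Lambda_i[s^i]\le1+\sum_{i<t<\mu}[s^t].
\]
Downward induction yields $[s^i]\le2^{\mu-1-i}/(\Lambda_i\cdots\Lambda_{\mu-1})$. The $\Lambda_i$ are nondecreasing and $\Lambda_i\ge\lambda_i$, so
\[
 \Lambda_i\cdots\Lambda_{\mu-1}\ge(\lambda_0\cdots\lambda_{\mu-1})^{(\mu-i)/\mu}.
\]
The binomial theorem now gives $[(s-s_*)^\mu]\le(1+2c_\mu)^\mu-1$. Choose $h_i$ attaining this seminorm, and define $u$ by \eqref{eq:move}. Then $1-u$ is the quotient in the division of $\sum_ih_i\pi_i$ by $s^\mu$. Both bounds follow if $c_\mu$ is small enough.
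\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to treat $d=1$. For larger $d$, append $d-1$ unknowns to the deflation space, with equations that set them to zero. Write $x=(s,w)\in\CC\times\CC^{n-1}$, let $Z$ be the first unit vector, and let $x_0=0$. Put $\beta=\delta\operatorname{dist}(0,\Omega)/(2\mu)$.

Let $\mathsf M$ be multiplication by $z$ on $\cH$. For an isometry $U:\cH\to\CC^{n-1}$, define
\[
 A=U\mathsf MU^H+z_0(I-UU^H),\qquad b(s)=\beta\sum_{i<\mu}s^iU\mathbf e_i,\qquad f^{(0)}(s,w)=\big(s^\mu,\ Aw-b(s)\big).
\]
The matrix $A$ is normal with spectrum in $\Omega$. The second component of $f^{(0)}$ vanishes on the curve $w(s)=\beta\sum_is^iU(\mathbf e_i/z)$.

\emph{Step 1: Answering the requests.}
We construct $U$ while the method runs, using the resisting oracle technique for linear equations \cite{Nem}. Initially, $U$ is defined on the space $\cS_0$ of constant functions.

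Request $t$ submits the $w$-component of a point and, for a Jacobian product, also the $w$-component of a direction. The answer requires the product of $A$ with only one of these vectors, say $a$. Let $q\in\cS_{t-1}$ be such that $Uq$ is the orthogonal projection of $a$ onto $U\cS_{t-1}$. Set $\cS_t=\cS_{t-1}+\operatorname{span}\{zq\}$. If the dimension grows, map the new orthonormal basis vector to a unit vector orthogonal to $U\cS_{t-1}$ and to all vectors submitted so far. Answer the request using
\[
 Aa=U(zq)+z_0(a-Uq).
\]
After request $N$, extend $U$ to all of $\cH$ by the same rule. This is possible because $n-1\ge\dim\cH+2N$. All polynomials involved have degree at most $N$, so they are determined by their values at the nodes.

For the final $U$, every vector submitted at time $t$ is mapped by $U^H$ into $\cS_{t-1}$. All answers are therefore correct for $f^{(0)}$. The space $\cS=\cS_N$ has dimension at most $M$ and is invariant under $\mathsf B$, since $\mathsf B(zq)=q$.

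\emph{Step 2: A second map with the same answers.}
Take the vectors $a_i$ of Lemma~\ref{lem:det}, and orthonormalize them in order to obtain $y_0,\dots,y_{\mu-1}\in\cS^\perp$. The functionals $\ell_i(w)=\langle w,Uy_i\rangle$ have norm one and vanish on all submitted vectors. The polynomials
\[
 \pi_i(s)=\ell_i(w(s))=\beta\sum_{l=i}^{\mu-1}\langle a_l,y_i\rangle s^l
\]
have coefficients of modulus at most $\delta/(2\mu)$. They satisfy the hypotheses of Lemma~\ref{lem:move}, with $\prod_i\lambda_i=\beta^\mu(\det G)^{1/2}$. By Lemma~\ref{lem:det},
\begin{equation}
 \frac{2c}{N}\rho^{N/\mu}\le s_*\le\frac\delta2 \label{eq:sstar}
\end{equation}
for a suitable $c=c(\mu,\Omega,\delta)>0$. Define
\[
 f^{(1)}(s,w)=\Big(s^\mu+\frac1{u(s)}\sum_ih_i(s)\ell_i(w),\ Aw-b(s)\Big).
\]
We give both maps the domain $\{|s|<2\}\times\CC^{n-1}$. The added term and its requested directional derivatives vanish at every request. The method thus returns the same point for both maps.

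\emph{Step 3: Admissibility.}
By \eqref{eq:move}, the reduced functions of $f^{(0)}$ and $f^{(1)}$ are $s^\mu$ and $(s-s_*)^\mu/u(s)$. Their roots are $(0,w(0))$ and $(s_*,w(s_*))$. Both have multiplicity $\mu$ and a one-dimensional null space, and both lie within $\delta$ of $x_0$. The deflated Jacobian is $A$ in both cases, so \eqref{eq:spectral} holds.

Let $f$ be either map and $x^*=(\sigma,w(\sigma))$ its root. On the unit ball about $x^*$, with $C=C(\mu,\Omega)$, we have
\[
 \|f(x)\|\le C,\qquad\|w-w(s)\|\le C\|f(x)\|,\qquad|s-\sigma|^\mu\le C\|f(x)\|.
\]
Together with $\|w(s)-w(\sigma)\|\le C|s-\sigma|$, these imply \eqref{eq:growth} for all $L\ge L_0(\mu,\Omega)$. The two roots are at least $s_*$ apart. For one of the maps the error is therefore at least $s_*/2$, and \eqref{eq:sstar} completes the proof.
\end{proof}

Let $N(\varepsilon)$ be the least number of evaluations with which a method guarantees $\|\widehat x-x^*\|\le\varepsilon$, for all $n$, all $f$ satisfying Assumption~\ref{ass} with given $\mu,d,L,\Omega$, and all $\|x_0-x^*\|\le\delta$.

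\begin{corollary}\label{cor:law}
Let $\mu\ge2$, $d\ge1$, and $L\ge L_0(\mu,\Omega)$. For every sufficiently small fixed $\delta>0$,
\[
 \lim_{\varepsilon\to0}\frac{N(\varepsilon)}{\log(1/\varepsilon)}=\frac{\mu}{\log(1/\rho)}.
\]
\end{corollary}

\begin{proof}
Theorem~\ref{thm:lower} gives the bound on the lower limit. For the upper limit, let $\delta$ be admissible in Theorem~\ref{thm:upper} for the factor $(1+\rho)/2$ and one corresponding $m$. Given any $\theta\in(\rho,1)$, first run that iteration until its guaranteed error is below the radius required for $\theta$. This cost is independent of $\varepsilon$. Restarting with the parameters for $\theta$ gives $N(\varepsilon)\le\mu\log(1/\varepsilon)/\log(1/\theta)+O(1)$. Now let $\theta\downarrow\rho$.
\end{proof}

\subsection{Newton--GMRES without recycling}
Finally, consider the plain iteration
\begin{equation}
 x_{j+1}=x_j+\alpha_j\,\texttt{GMRES}(J_f(x_j),-f(x_j),m_j),\qquad 0<\alpha_j\le1,\quad m_j\ge1, \label{eq:NK}
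\end{equation}
which uses neither deflation nor stored directions. The inner lengths $m_j$ are arbitrary, so every forcing strategy is included. Let
\begin{equation}
 f(s,w)=(s^2,Aw), \label{eq:fold}
\end{equation}
where $A$ is diagonal and its entries are the $n-1$ Gauss--Chebyshev nodes of $[1,2]$. The root $x^*=0$ satisfies Assumption~\ref{ass} with $\mu=2$, $d=1$, $L=2$, and $\Omega=[1,2]$.

\begin{theorem}\label{thm:newton}
Let $0<\delta\le1/2$. Apply \eqref{eq:NK} to \eqref{eq:fold} with $s_0=\delta$ and $Aw_0=\delta(1,\dots,1)^T/\sqrt{n-1}$. If $N=\sum_{i<j}m_i$ satisfies $1\le N\le n-2$, then
\[
 \|x_j-x^*\|\ge\delta\,e^{-6\sqrt N}.
\]
Thus accuracy $\varepsilon<\delta$ requires at least $\min\{n-1,\frac1{36}\log^2(\delta/\varepsilon)\}$ Jacobian-vector products.
\end{theorem}

\begin{proof}
As long as $0<s_i\le1/2$, the Jacobian is symmetric positive definite with spectrum in $[2s_i,2]$. The zeros of the GMRES residual polynomial $p_i$ lie in this interval. The damped polynomial $\pi_i=1-\alpha_i+\alpha_ip_i$ therefore satisfies $\pi_i(0)=1$ and $0\le\pi_i(2s_i)\le1$. Moreover,
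\[
 s_{i+1}=\tfrac12s_i\big(1+\pi_i(2s_i)\big)\in[s_i/2,s_i],\qquad Aw_{i+1}=\pi_i(A)Aw_i.
\]

Let $\omega$ be the arcsine probability measure on $[1,2]$, and let $\mathcal M(p)=\exp\int\log|p|\,d\omega$. The functional $\mathcal M$ is multiplicative. Since $\omega$ is the equilibrium measure of an interval of capacity $1/4$, every $a\in\CC$ satisfies
\[
 \mathcal M(z-a)\ge\max\{1/4,|a|-2\}\ge(1+|a|)/13.
\]
Consequently, $\Lambda_i=\max_{|z|\le1}|\pi_i(z)|$ satisfies $1\le\Lambda_i\le13^{m_i}\mathcal M(\pi_i)$.

If $\|w_j\|>\delta/2$, there is nothing to prove. Otherwise $\|Aw_j\|\le\delta$. The Gauss rule is exact for degree $2N$, so Jensen's inequality gives
\[
 \prod_{i<j}\mathcal M(\pi_i)\le\Big\|\prod_{i<j}\pi_i\Big\|_{L^2(\omega)}=\frac{\|Aw_j\|}{\delta}\le1.
\]
Thus $\prod_{i<j}\Lambda_i\le e^{3N}$, and at most $3\sqrt N$ indices have $\Lambda_i>e^{\sqrt N}$. Each of these steps at most doubles $1/s_i$. For every other step, Schwarz's lemma gives
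\[
 \frac1{s_{i+1}}-\frac1{s_i}\le\frac{1-\pi_i(2s_i)}{s_i}\le4\Lambda_i\le4e^{\sqrt N}.
\]
There are at most $N$ steps. Using $\delta\le1/2$ and $1+2N\le e^{2\sqrt N}$, we conclude that
\[
 \frac1{s_j}\le8^{\sqrt N}\Big(\frac1\delta+4Ne^{\sqrt N}\Big)\le\frac{e^{6\sqrt N}}\delta. \qedhere
\]
\end{proof}

\section{Conclusion and future work}

For holomorphic systems with a known multiplicity and a suitable deflation space, fixed storage and a fixed number of inner Krylov steps suffice for local linear convergence at every isolated root. Uniformly in the dimension, the best worst-case factor per evaluation for deterministic transpose-free methods is $\rho^{1/\mu}$. Plain Newton--GMRES has no such uniform linear rate even at a double root.

The analysis assumes exact arithmetic and evaluations at complex points, and it does not count the work for the small polynomial systems. We have not tested the algorithm numerically. The effect of rounding errors on the coalescing nodes is the first practical question. On the theoretical side, the lower bound uses one-dimensional null spaces, and particular singularities with larger null spaces may be cheaper than their multiplicity indicates. It also remains open whether the GCR-based methods of \cite{WWM}, with fixed parameters, converge linearly at singular roots without a hypothesis on their iterates.

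\end{document}
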